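# How many patient subgroups can a binary outcome reveal? An exact theory for probit mixtures on finite designs

Claude

*Autonomous unpublished manuscript*

**Summary.** Tests for the number of subgroups in a mixture of generalized linear models presuppose that the data can tell the subgroups apart. With one binary outcome per patient and finitely many covariate profiles this can fail, and counting parameters does not show when. We study probit mixtures with subgroup-specific effects, common effects and multinomial logit membership. The design is arbitrary, apart from full rank, an intercept in the membership model, and the requirement that profiles have nonzero outcome covariates and distinct linear predictors up to sign. For every number of subgroups, we express the dimension of the model exactly through ranks of submatrices of the design. For almost every parameter value, the same formula determines the profiles at which the subgroup risks are locally identified. All parameters are globally identified if the design is connected and remains locally identifying after any one profile is deleted. We obtain the exact number of subgroups that can be counted for almost every parameter value, and a sequential chi-square test that counts them as replication grows. The results also hold for certain links arbitrarily close to the logit, but are not proved for the logit itself.

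## 1. Introduction

Patients with the same diagnosis often differ in how their biomarkers relate to outcome. A common description of this heterogeneity is a finite mixture of regressions, in which each latent subgroup has its own coefficients. The first questions are then how many subgroups there are and what risks they carry. Binary outcomes make both questions delicate. A mixture of Bernoulli distributions is again Bernoulli, so all the information about subgroups lies in the way the average risk changes with the covariates.

Several confirmatory tests have been developed. Li and Chen (2010) proposed an EM test for the order of a mixture without covariates. Shen and He (2015) tested for a second subgroup when membership follows a logistic model, a structure used earlier by Dayton and Macready (1988). Gao et al. (2021) proposed a sequential EM test for mixtures of generalized linear models with both subgroup-specific and common effects. Their theory assumes that all mixing distributions are identifiable and that a score covariance matrix is nonsingular. For a binary outcome on a finite design, the first assumption cannot hold, and the second must fail beyond some number of subgroups.

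Existing identifiability results do not locate that number. For logistic mixtures in which only the intercept varies, Follmann and Lambert (1991) allowed a number of subgroups of the order of the square root of the number of covariate values. Grün and Leisch (2008) gave sufficient conditions based on repeated responses. Auder, Gassiat and Loum (2021), Do, Do and Nguyen (2025) and Li, Zhang and Bing (2026) treated binary outcomes with a continuum of covariate values. Results for generic design points (Sontag, 2002) do not cover a given factorial or dose design.

Algebraic geometry supplies the closest general tools. Blomenhofer and Casarotti (2023) determine the dimension of mixtures outside a window of orders when the model has an irreducible symmetry. Massarenti and Mella (2022) pass from dimension to uniqueness at the cost of one component. Mohammadi, Sidman and Theran (2025) study when algebraic mixtures obey the count suggested by matroid union, and show that they often do not. These results concern algebraic models with constant weights.

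Two issues thus remain. One is an exact criterion for a given design. The other is to allow common effects and covariate-dependent membership. We resolve both for local identification under the probit link, for almost every parameter value and under the design conditions of Section 2.1. We also show that one spare profile makes identification global on a connected design.

The main tool is the transcendence of the normal distribution function. We show that if the gradient of the risk at a profile takes part in a linear dependence, then the subgroup risks at that profile cannot move while all average risks stay fixed. The underlying lemma is of Ax–Schanuel type. Its proof follows the method of Ax (1971) and Rosenlicht (1976), developed for general connections by Blázquez-Sanz et al. (2021). The form of our count is familiar from Edmonds (1970). The use of redundancy and left null vectors to obtain uniqueness comes from rigidity theory (Hendrickson, 1992; Connelly, 2005).

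## 2. Method

### 2.1 The framework

Let $E=\{1,\dots,N\}$ index the covariate profiles. Profile $i$ has covariates $x_i\in\mathbb R^p$, $p\ge1$, with subgroup-specific effects and covariates $z_i\in\mathbb R^q$ with common effects. It also has a known offset $o_i$ and membership covariates $v_i$. With $m$ subgroups, its risk is

$$
\pi_i(\psi)=\sum_{h=1}^m\alpha_{ih}F(u_{ih}),\qquad
u_{ih}=x_i^T\theta_h+z_i^T\gamma+o_i,\qquad
\alpha_{ih}=\frac{\exp(v_i^T\beta_h)}{\sum_{l=1}^m\exp(v_i^T\beta_l)}. \tag{1}
$$

Here $\beta_1=0$, and $\psi=(\theta_1,\dots,\theta_m,\gamma,\beta_2,\dots,\beta_m)$ is unrestricted. Taking $v_i=1$ gives the constant weights of Gao et al. (2021). Membership has no effect at a profile with $x_i=0$, such as a control patient when only treatment effects vary. We set $v_i=0$ at such profiles.

Let $X$, $Z$ and $V$ be the matrices with rows $x_i^T$, $z_i^T$ and $v_i^T$. We use the following conditions.

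* **(C1)** $F$ is the standard normal distribution function $\Phi$, or has density proportional to $\{e^u/(1+e^u)^2\}^a$ for a known irrational $a>0$.
* **(C2)** Every $(x_i,z_i)$ is nonzero, and no two triples $(x_i,z_i,o_i)$ are equal or opposite.
* **(C3)** $(X,Z)$ and $V$ have full column rank, and one column of $V$ equals 1 at every profile with $x_i\ne0$.

The second family in (C1) is due to Prentice (1976), and it tends to the logit as $a\to1$. Condition (C2) holds for any set of distinct profiles if the outcome model has an intercept and includes the membership covariates. It excludes two profiles that differ only in $v_i$. Under (C3) a subgroup can be split into two identical halves, so the models are nested in $m$.

The subgroup structure at profile $i$ is the distribution $Q_i(\psi)$ that puts mass $\alpha_{ih}$ at $u_{ih}$. A quantity is *globally identified* at $\psi$ if it has the same value at every $\psi'$ with $\pi(\psi')=\pi(\psi)$. It is *locally identified* if this holds for $\psi'$ near $\psi$.

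### 2.2 The effective number of parameters

For $S\subseteq E$, let $r_X(S)$, $r_{XZ}(S)$ and $r_V(S)$ be the ranks of the rows in $S$ of $X$, $(X,Z)$ and $V$. The risks in $S$ depend on $\psi$ through

$$
e_m(S)=(m-1)\{r_X(S)+r_V(S)\}+r_{XZ}(S)
$$

linear combinations. In particular, $e_m(E)$ is the number of parameters. Each profile outside $S$ adds at most one dimension. For any smooth link, the dimension of the model is therefore at most

$$
D(m)=\min_{S\subseteq E}\{N-|S|+e_m(S)\}. \tag{2}
$$

The function minimized in (2) is submodular. It has a smallest minimizer $S_m^-$ and a largest minimizer $S_m^+$, and both can be found with polynomially many rank computations.

As a minimum of nondecreasing affine functions of $m$, $D$ is concave and nondecreasing. It increases strictly until it reaches its maximum. Let $\bar m$ be the first $m$ at which it does so.

The design is *disconnected* if the profiles with $x_i\neq0$ can be partitioned into nonempty sets $A$ and $B$ such that

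$$
r_X(A)+r_X(B)=r_X(E),\qquad r_V(A)+r_V(B)=r_V(E).
$$

Otherwise it is *connected*. Every design with constant weights is connected.

### 2.3 Sequential test

Suppose that $n_i$ independent patients are observed at profile $i$. Let $l_n(\pi)$ be the binomial log-likelihood, and let $\hat\pi$ be the vector of observed proportions. The deviance of the model with $m$ subgroups is

$$
T_m=2\Big[l_n(\hat\pi)-\sup_\psi l_n\{\pi(\psi)\}\Big].
$$

Fix a level $\epsilon\in(0,1)$. For $m=1,\dots,\bar m-1$ in turn, reject $m$ subgroups if $T_m$ exceeds the upper $\epsilon$ quantile of $\chi^2_{N-D(m)}$. Let $\hat m$ be the first value not rejected, and put $\hat m=\bar m$ if there is none.

## 3. Identifiability and asymptotic theory

"Almost every" refers to Lebesgue measure on the parameter space. The design is fixed and need not be generic. Proofs are in the Appendix. The first theorem shows that the bound (2) is attained.

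**Theorem 1.** *Suppose that (C1)–(C3) hold, and let $m\ge1$. For almost every $\psi$:*

*(a) The Jacobian of $\pi$, and hence the Fisher information, has rank $D(m)$.*

*(b) $Q_i$ is locally identified if and only if $i\in S_m^+$.*

*(c) $\psi$ is locally identified if and only if*

$$
N-|S|\ \ge\ e_m(E)-e_m(S)\qquad\text{for every } S\subsetneq E. \tag{3}
$$

Condition (3) asks that the profiles outside $S$ be at least as numerous as the parameters that $S$ cannot see. The usual count of parameters is the single case $S=\emptyset$. The next theorem rules out distant solutions as well.

**Theorem 2.** *Suppose that (C1)–(C3) hold, and let $m\ge1$. For almost every $\psi$:*

*(a) $Q_i$ is globally identified for every $i\in S_m^-$.*

*(b) If all the inequalities (3) are strict and the design is connected, then $\psi$ is globally identified up to relabeling the subgroups.*

*(c) If $m\ge2$ and the design is disconnected, then $\psi$ is not globally identified up to relabeling.*

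Strictness in (3) is equivalent to local identification after any one profile is deleted. Only the true parameter is generic in Theorem 2. The competing parameter is arbitrary and may represent fewer subgroups.

When (2) has a unique minimizer, the two theorems classify all profiles. The subgroup structure is globally identified on that set, and it is not even locally identified elsewhere.

Counting subgroups can be possible when estimating their coefficients is not. Its exact limit is $\bar m$.

**Theorem 3.** *Suppose that (C1)–(C3) hold and that the true number of subgroups is $m_0$. Let $n=\sum_i n_i\to\infty$, with each $n_i/n$ tending to a positive limit.*

*(a) If $m_0<\bar m$, then for almost every true parameter, $T_{m_0}\to\chi^2_{N-D(m_0)}$ in distribution, $P(\hat m<m_0)\to0$ and $P(\hat m=m_0)\to1-\epsilon$.*

*(b) If $m_0=\bar m$, then $P(\hat m=m_0)\to1$ for almost every true parameter.*

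*(c) If $m_0>\bar m$, there is a nonempty open set of true parameters whose risks are reproduced exactly with $m_0-1$ subgroups.*

## 4. Examples

### 4.1 Designs in general position

Take constant weights. Suppose that every $x_i$ is nonzero and that any $p+q$ rows of $(X,Z)$ are independent. Put $k=m(p+1)+q-1$. The expression in (2) is at least $N$ when $|S|\le p+q$, and it equals $N-|S|+k$ otherwise. Hence $D(m)=\min(N,k)$, and almost every parameter is globally identified once $N>k$.

For example, any $3m$ distinct doses identify almost every mixture of $m$ probit curves with separate intercepts and slopes. Fewer than $3m-1$ doses never do.

### 4.2 Binary biomarkers

Suppose that all $2^d$ patterns of $d\ge2$ binary biomarkers occur, and that the intercept and all main effects are subgroup-specific. A set of rank $r\ge1$ contains at most $2^{r-1}$ patterns. With constant weights, its value in (2) is at least

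$$
2^d-2^{r-1}+m(r+1)-1.
$$

This bound is concave in $r$ and is at least $2^d$ at $r=1$. Therefore

$$
D(m)=\min\{2^d,\ m(d+2)-1\},
$$

and almost every parameter is globally identified when $m(d+2)\le2^d$.

If membership also depends on all the biomarkers, the same argument gives $D(m)=\min\{2^d,(2m-1)(d+1)\}$. This design is connected, because the four patterns on a square face of the cube form a minimal dependent set. Almost every parameter is thus globally identified when $(2m-1)(d+1)<2^d$.

The prostate cancer analysis of Gao et al. (2021) uses four biomarkers. If they were dichotomized, either probit model could estimate two subgroups. It could detect a third, but could not estimate all the coefficients of three.

### 4.3 A design on which parameter counting fails

Let $x_i=(1,\text{biomarker},\text{treatment})^T$, with constant weights. Suppose that untreated patients are seen at 20 biomarker levels and treated patients at two. Then $D(m)=\min(4m-1,\,3m+1,\,22)$.

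| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Parameters | 3 | 7 | 11 | 15 | 19 | 23 | 27 |
| $D(m)$ | 3 | 7 | 10 | 13 | 16 | 19 | 22 |

Counting parameters suggests that five subgroups can be estimated. In fact the full parameter is locally identified only up to two, whereas seven can be counted. For $3\le m\le6$, the untreated profiles form the unique minimizer. For almost every parameter, their subgroup structure is globally identified, while that of the treated profiles is not locally identified.

## 5. Discussion

For probit mixtures satisfying (C2) and (C3), ranks of the design determine how many subgroups can be counted, where their structure is locally identified, and the degrees of freedom of the deviance. These quantities can be computed before any outcome is observed.

The theorems exclude a null set of parameters, and the convergence in Theorem 3 is not claimed to be uniform. Identified subgroups may still need very large samples. Global identification at profiles in $S_m^+\setminus S_m^-$ is not decided.

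The link matters. With the log link, constant weights and additive effects on a $3\times3$ table, two subgroups give a risk matrix of rank at most two. Such matrices have dimension eight, although $D(2)=9$. For the logit, (2) remains an upper bound and (3) remains necessary for local identification at almost every parameter. We have not proved the converse. The logistic function is rational in $e^u$, and Lemma 1 below fails for it.

## Appendix A. Notation and lemmas

Write (1) as $\pi_i=\sum_{t:\,i(t)=i}\alpha_tF(u_t)$. A profile with $x_i\ne0$ has $m$ *terms* $t=(i,h)$. A profile with $x_i=0$ has one term, of weight 1. By (C2), the $u_t$ are nonconstant affine functions of $\psi$, and no two are equal or opposite. Let $J$ be the Jacobian of $\pi$, with rows $J_i$.

Let $W$ be an open box in a Euclidean space. Let $M$ be the fraction field of the ring of complex-valued real-analytic functions on $W$. Let $\Omega$ be the space of Kähler differentials of $M$ over $\mathbb C$. This is the $M$-vector space generated by symbols $dg$, subject only to $\mathbb C$-linearity and the product rule. We use the following standard facts (Rosenlicht, 1976).

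* The forms $dg_1,\dots,dg_r$ are linearly independent over $M$ if and only if $g_1,\dots,g_r$ are algebraically independent over $\mathbb C$.
* Each partial derivative $\partial$ on $W$ induces a contraction $f\,dg\mapsto f\,\partial g$ and a Lie derivative $\mathcal L_\partial(f\,dg)=\partial f\,dg+f\,d(\partial g)$.
* The exterior derivative $d(f\,dg)=df\wedge dg$ is well defined.

The chain rule for transcendental functions does not hold in $\Omega$. For real analytic $g$ and $u$, its failure is measured by

$$
\eta(g)=e^{-g}d(e^g)-dg,\qquad \omega(u)=d\{F(u)\}-F'(u)\,du.
$$

Both forms are annihilated by all the contractions. The map $\eta$ is additive, and $\omega(-u)=-\omega(u)$ because $F$ is symmetric. Let $H$ be the $\mathbb C$-span of all the $\eta(g)$, and let $MH$ be their $M$-span.

The weights are rational in exponentials of linear functions of $\psi$. For any analytic map $\psi$ from $W$ into the parameter space, it follows that

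$$
d\{\pi_i(\psi)\}\equiv J_i(\psi)\,d\psi+\sum_{t:\,i(t)=i}\alpha_t\,\omega(u_t)\pmod{MH}. \tag{4}
$$

**Lemma 1.** *Suppose that (C1) holds. Let $u_1,\dots,u_r$ be nonconstant real analytic functions on $W$, no two of them equal or opposite. Then $\omega(u_1),\dots,\omega(u_r)$ are linearly independent over $M$ modulo $MH$.*

**Lemma 2.** *Suppose that (C1) and (C2) hold. On any open box of the parameter space, the functions $F(u_t)$ are algebraically independent over the field $\mathbb R(\alpha)$ generated by the weights.*

## Appendix B. Proof of Theorems 1–3

### B.1 Proof of Theorem 1

Let $L(S)$ be the span of the linear parts of the functions $u_{ih}$ and $v_i^T\beta_h$, for $i\in S$. It is spanned by the functionals

$$
x_i^T\theta_1+z_i^T\gamma,\qquad x_i^T(\theta_h-\theta_1),\qquad v_i^T\beta_h\qquad(i\in S,\ h\ge2),
$$

so its dimension is $e_m(S)$. Since $J_i\in L(\{i\})$, we have $\operatorname{rank}J\le D(m)$. We divide the rest of the proof into four parts.

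(1) *Generic parameters.* The derivative of $\pi_i$ in a direction $\dot\beta$ is

$$
\sum_{h\ge2}b_{ih}\,v_i^T\dot\beta_h,\qquad b_{ih}=\alpha_{ih}\{F(u_{ih})-\pi_i\}. \tag{5}
$$

For $S,T\subseteq E$, let $B_{S,T}(b)$ be the linear map whose coordinates are (5) for $i\in T$. Its domain is the space of $\dot\beta$ with $v_j^T\dot\beta_h=0$ for all $j\in S$ and all $h$.

If $x_i\ne0$, the linear map from $(F(u_{i1}),\dots,F(u_{im}))$ to $(b_{i2},\dots,b_{im})$ has coefficients in $\mathbb R(\alpha)$ and is onto. If $x_i=0$, then (5) vanishes for every $b$. By Lemma 2, a minor of $B_{S,T}$ that is a nonzero polynomial in $b$ is therefore a nonzero analytic function of $\psi$.

Call $\psi$ *generic* if the following hold.

* The values $|u_t|$ are distinct.
* Each $B_{S,T}$ has the largest rank attained over all real arrays $b$.
* Each space $L(S)+\operatorname{span}\{J_i:i\in T\}$ has the largest dimension attained over all $\psi$.

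Generic parameters form an open set of full measure. On this set,

$$
S^*=\{i:\ L(\{i\})\text{ is contained in the row space of }J\}
$$

does not depend on $\psi$. Near a generic point, the level set of $\pi$ is an analytic manifold with tangent space $\ker J$. As the atoms of $Q_i$ are distinct, $Q_i$ is locally identified exactly when $i\in S^*$.

We claim that the rows $J_i$, $i\notin S^*$, are independent modulo $L(S^*)$. Suppose not. On a small open set of generic parameters there is then a relation

$$
\sum_{i\in T}\lambda_iJ_i\in L(S^*), \tag{6}
$$

where $T\subseteq E\setminus S^*$ is nonempty and the $\lambda_i$ are analytic and nowhere zero. Since $S^*\ne E$, the level sets have positive dimension.

(2) *The predictors in $T$ are constant on level sets.* Parametrize a level set locally by a box $W$. On $W$, the $\pi_i$ and the functionals in $L(S^*)$ are constant. Equations (4) and (6) give

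$$
\sum_{t:\,i(t)\in T}\lambda_{i(t)}\alpha_t\,\omega(u_t)\equiv0\pmod{MH}.
$$

Constant $u_t$ contribute zero. No two of the others are equal or opposite, by genericity. All coefficients are nonzero, so Lemma 1 shows that every $u_t$ with $i(t)\in T$ is constant on $W$.

(3) *So are the weights.* Take $\dot\psi\in\ker J$, with membership part $\dot\beta$, and put $B=B_{S^*,T}(b)$. By the definition of $S^*$, the vector $\dot\beta$ lies in the domain of $B$. Part (2) gives $B\dot\beta=0$, and (6) gives $\lambda^TB=0$.

The map $B$ has maximal rank in a linear family. Hence $\lambda^TB_{S^*,T}(b')\dot\beta=0$ for every array $b'$, since otherwise a small perturbation in the direction $b'$ would raise the rank. Taking $b'$ with one nonzero entry yields $v_i^T\dot\beta_h=0$ for all $i\in T$ and all $h$. With part (2), this gives $T\subseteq S^*$, a contradiction. The claim follows.

(4) *Conclusion.* The row space of $J$ contains $L(S^*)$, which in turn contains the rows indexed by $S^*$. By the claim,

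$$
\operatorname{rank}J=N-|S^*|+e_m(S^*)\ge D(m).
$$

This proves (a) and shows that $S^*$ is a minimizer. For any minimizer $S$, the equality $\operatorname{rank}J=N-|S|+e_m(S)$ forces the rows in $S$ to span $L(S)$, so $S\subseteq S^*$. Thus $S^*=S_m^+$, which proves (b). Finally, (3) is equivalent to $D(m)=e_m(E)$, which proves (c). ∎

The proof of (a) did not use (C3), so (a) applies to every subset of the design.

### B.2 Proof of Theorem 2

We divide the proof into four parts.

(1) *Reduction to an analytic competitor.* By Theorem 1(a), deleting profile $i$ lowers the generic rank exactly when some minimizer of (2) omits $i$. A general left null vector of $J$ therefore has support $S_m^-$. Since $S_m^-$ is a minimizer, its rows have rank $e=e_m(S_m^-)$.

For (a) we may assume that $S_m^-$ is nonempty. Discard the other profiles, and use a basis of $L(S_m^-)$ as parameters. Then $\pi$ is an immersion at generic points, and $J$ has a left null vector with no zero entry.

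By the area formula, the image of $\{\operatorname{rank}J<e\}$ has zero $e$-dimensional Hausdorff measure. Its preimage under $\pi$ is null. So we need only consider competitors $\psi'$ at which $\pi$ is an immersion.

Cover these by countably many open sets $U'$, each embedded by $\pi$ as a closed analytic submanifold of some open set $O$. In each connected component of $\pi^{-1}(O)$, the set $\{\psi:\pi(\psi)\in\pi(U')\}$ is either null or the whole component.

It thus suffices to treat an analytic map $\psi\mapsto\psi'$ on such a component with $\pi(\psi')=\pi(\psi)$. The identities we derive are analytic, so we may restrict to any small box $W$ of generic parameters. Primes will denote functions evaluated at $\psi'$.

(2) *Matching the terms.* The chain rule gives $J(\psi)=J(\psi')\,\partial\psi'/\partial\psi$, so $\psi'$ is a local diffeomorphism. In particular, the $u'_t$ are nonconstant and no two are equal or opposite.

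Choose a real analytic left null vector $\lambda$ of $J(\psi)$ on $W$, with nowhere zero entries. It is also a left null vector of $J(\psi')$. Applying (4) to both parameters gives

$$
\sum_t\lambda_{i(t)}\alpha_t\,\omega(u_t)\equiv\sum_t\lambda_{i(t)}\alpha'_t\,\omega(u'_t)\pmod{MH}.
$$

By Lemma 1, there are a permutation $\tau$ of the terms and signs $s_t$ such that

$$
u'_{\tau t}=s_tu_t,\qquad |\lambda_{i(t)}|\,\alpha_t=|\lambda_{i(\tau t)}|\,\alpha'_{\tau t}. \tag{7}
$$

(3) *The matching preserves profiles.* Let $K_{ij}$ be the sum of $\alpha_t$ over the terms with $i(t)=i$ and $i(\tau t)=j$. Then $K$ is a stochastic matrix. Summing (7) shows that $(|\lambda_i|)$ is a strictly positive stationary measure for $K$.

All communicating classes of $K$ are therefore closed. Within a class, the stationary measure is unique up to scale, so the ratios $|\lambda_i|/|\lambda_j|$ are rational functions of the entries of $K$. By (7), every $\alpha'_t$ belongs to $\mathbb R(\alpha)$.

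Since $F-1/2$ is odd, the equation $\pi_j(\psi)=\pi_j(\psi')$ reads

$$
\sum_{t:\,i(t)=j}\alpha_t\{F(u_t)-\tfrac12\}=\sum_{t:\,i(\tau t)=j}s_t\,\alpha'_{\tau t}\{F(u_t)-\tfrac12\}.
$$

Lemma 2 allows us to compare coefficients. All weights are positive, so $i(\tau t)=i(t)$, $s_t=1$ and $\alpha'_{\tau t}=\alpha_t$. This proves (a).

(4) *Labels.* Strictness in (3) means that $S_m^-=E$. For $m=1$, (b) follows from (a) and (C3), so let $m\ge2$. At each profile with $x_i\ne0$, part (3) gives a permutation $\tau_i$ of the labels such that, on $W$,

$$
u'_{ih}=u_{i,\tau_i(h)},\qquad \alpha'_{ih}=\alpha_{i,\tau_i(h)}.
$$

Let $\sum_{i\in C}c_ix_i=0$ be a minimal linear dependence among these profiles. For $h\ne l$,

$$
0=\sum_{i\in C}c_i(u'_{ih}-u'_{il})=\sum_{i\in C}c_i\,x_i^T(\theta_{\tau_i(h)}-\theta_{\tau_i(l)})
$$

identically in $\theta$. Fix $j\in C$. The coefficient of $\theta_{\tau_j(h)}$ gives $\sum_{i\in C} c_i\delta_ix_i=0$, where

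$$
\delta_i=1\{\tau_i(h)=\tau_j(h)\}-1\{\tau_i(l)=\tau_j(h)\}.
$$

Since $\delta_j=1$, minimality forces every $\delta_i=1$. Hence $\tau_i$ is constant on $C$.

The same argument applies to $\log(\alpha'_{ih}/\alpha'_{il})$ and minimal dependences among the $v_i$. The constraint $\beta_1=0$ is harmless there, because only differences of the $\beta_h$ occur.

If the $\tau_i$ were not all equal, the profiles sharing one value of $\tau_i$ and the remaining profiles would disconnect the design. So one permutation serves for all profiles, and (C3) gives (b).

For (c), let $A,B$ disconnect the design. The ranks add, so the vectors $X\theta_h$ and $V\beta_h$ can be specified separately on $A$ and $B$. Exchange labels 1 and 2 on $B$ only, and express the log odds there relative to the new first subgroup. The risks do not change. For generic $\psi$, the new parameter is not a relabeling of $\psi$. ∎

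### B.3 Proof of Theorem 3

Let $\mathcal M_m$ be the closure of the set of risk vectors with $m$ subgroups. The links in (C1) are Pfaffian functions on $\mathbb R$, so $\pi$ and $\mathcal M_m$ are definable in an o-minimal structure (Wilkie, 1999). We use three properties of definable sets (van den Dries, 1998).

* Taking the closure preserves dimension.
* A set of dimension $D$ is locally a $D$-dimensional $C^2$ submanifold outside a definable subset of smaller dimension.
* A set of positive Lebesgue measure has interior points.

By Theorem 1, $\dim\mathcal M_m=D(m)$. In the model with $m_0$ subgroups, the preimage of a definable set of dimension below $D(m_0)$ is null. Otherwise it would contain an open set on which $J$ has rank $D(m_0)$.

Let $m_0\le\bar m$, so that $D(m)<D(m_0)$ for all $m<m_0$. For almost every true parameter, the risk vector $\pi^0\in(0,1)^N$ lies outside the compact sets $\mathcal M_m$, $m<m_0$. For these $m$, the ratio $T_m/n$ is bounded away from zero with probability tending to one. Hence $P(\hat m<m_0)\to0$, which proves (b).

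For almost every true parameter, $\mathcal M_{m_0}$ is also a $C^2$ manifold of dimension $D(m_0)$ near $\pi^0$. The saturated binomial model is regular at $\pi^0$. By Chernoff (1954), $T_{m_0}$ converges in distribution to the squared distance from a standard normal vector in $\mathbb R^N$ to a subspace of dimension $D(m_0)$. This proves (a).

For (c), put $E_0=\{i:x_i=0\}$. All the models lie in the manifold

$$
\mathcal M_\infty=\{\pi\in(0,1)^N:\ \text{for some }\gamma,\ \pi_i=F(z_i^T\gamma+o_i)\text{ for all }i\in E_0\}.
$$

Its dimension is $N-|E_0|+r_{XZ}(E_0)$, which is the value of (2) for all large $m$, namely $D(\bar m)$. If $m_0-1\ge\bar m$, Theorem 1 shows that the model with $m_0-1$ subgroups contains a nonempty open subset of $\mathcal M_\infty$. The preimage of this subset in the model with $m_0$ subgroups is open, and it is nonempty because the models are nested. ∎

## Appendix C. Proof of Lemmas 1–2

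### C.1 Proof of Lemma 1

We treat $F=\Phi$ in parts (1)–(3) and the other links in part (4). Write $F_j=F(u_j)$ and $f_j=F'(u_j)$.

(1) *Flat forms.* Call a form *flat* if all the Lie derivatives $\mathcal L_\partial$ annihilate it. Flat forms that are dependent over $M$ are dependent over $\mathbb C$. To see this, take a shortest relation with one coefficient equal to 1. Applying each $\mathcal L_\partial$ shows that the other coefficients are constant.

Every $\eta(g)$ is closed and flat. If $\eta(g)=0$, then $g$ and $e^g$ are algebraically dependent, so $g$ is constant. Put

$$
\eta_j=\eta(-u_j^2/2)=\frac{df_j}{f_j}+u_j\,du_j,\qquad \xi_j=\omega(u_j)-F_j\eta_j.
$$

Direct calculation gives $\mathcal L_\partial\,\omega(u_j)=(\partial F_j)\eta_j$ and $d\omega(u_j)=-f_j\,\eta_j\wedge du_j$. Hence

$$
\xi_j\text{ is flat},\qquad d\xi_j=\eta_j\wedge\xi_j. \tag{8}
$$

(2) *Reduction to a single exponential.* Suppose that the lemma fails. Since $\xi_j\equiv\omega(u_j)$ modulo $MH$, part (1) gives a relation

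$$
\zeta=\sum_{j\in I}c_j\xi_j\in H
$$

with nonzero constants $c_j$. Choose it with $I$ nonempty and minimal. Forms in $H$ are closed, so (8) gives

$$
\sum_{j\in I}c_j\,\eta_j\wedge\xi_j=0. \tag{9}
$$

Let $\ell$ be any $\mathbb C$-linear functional on the flat forms. By part (1), it extends to an $M$-linear functional on $\Omega$. Contracting (9) with $\ell$ yields

$$
\sum_{j\in I}c_j\,\ell(\eta_j)\,\xi_j=\sum_{j\in I}c_j\,\ell(\xi_j)\,\eta_j\in H.
$$

By the minimality of $I$, the numbers $\ell(\eta_j)$ are equal for all $j\in I$. As $\ell$ is arbitrary, the $\eta_j$, $j\in I$, all equal one form $\eta_0$. This form is nonzero because the $u_j$ are nonconstant.

Now (9) reads $\eta_0\wedge\zeta=0$. Both forms are flat, so $\zeta=c_0\eta_0$ for a constant $c_0$. With $G=c_0+\sum_{j\in I}c_jF_j$, this becomes

$$
dG-G\eta_0=\sum_{j\in I}c_jf_j\,du_j. \tag{10}
$$

(3) *Equation (10) has no solution.* Since the $\eta_j$ coincide, $u_j^2/2=w+a_j$ for one nonconstant function $w$ and constants $a_j$. The $a_j$ are distinct, because no two $u_j$ are equal or opposite. Put $g=Ge^w$. Then (10) is

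$$
dg=(g+R)\,dw,\qquad R=\sum_{j\in I}\frac{c'_j}{u_j},\qquad c'_j=\frac{c_je^{-a_j}}{\sqrt{2\pi}}\ne0.
$$

The forms $dg$ and $dw$ are dependent, so $g$ is algebraic over $\mathbb C(w)$. On the compact Riemann surface of the field generated by $w$, $g$ and the $u_j$, $j\in I$, we have

$$
\frac{dg}{dw}-g=R.
$$

At a point above a finite value $w_0$, we have $R=O(|w-w_0|^{-1/2})$. If $g$ grew like $|w-w_0|^{-\nu}$ with $\nu>0$, the left side would grow like $|w-w_0|^{-\nu-1}$. So $g$ has no pole there.

At a point above infinity, $R\to0$, and $dg/dw=o(g)$ unless $g$ is identically zero. So $g\to0$ there.

Thus $g$ has no poles and has a zero, and hence $g=0$. Then $R=0$. But above $w=-a_j$, exactly one summand of $R$ has a pole. This contradiction proves the lemma for $\Phi$.

(4) *The Prentice links.* Put $y_j=e^{u_j}/(1+e^{u_j})$ and $w_j=y_j(1-y_j)$, so that $f_j$ is a constant multiple of $w_j^a$. Redefine

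$$
\eta_j=\eta(a\log w_j)-a\,\eta(\log w_j)=\frac{df_j}{f_j}-a\frac{dw_j}{w_j},\qquad
\xi_j=dF_j-f_j\frac{dy_j}{w_j}-F_j\eta_j.
$$

Since $dy_j/w_j=du_j+\eta(u_j)$, we still have $\xi_j\equiv\omega(u_j)$ modulo $MH$. The same calculation gives (8).

An irrational power is transcendental. Hence $\eta_j\ne0$, and $\eta_j=\eta_k$ forces $w_j/w_k$ to be constant. Part (2) now gives $w_j=\kappa_jw$ for $j\in I$, with distinct constants $\kappa_j>0$. It also gives (10), with $dy_j/w_j$ in place of $du_j$. The function $g=Gw^{-a}$ is then algebraic over $\mathbb C(w)$, and

$$
w\frac{dg}{dw}+ag=\sum_{j\in I}\frac{c'_j}{1-2y_j},\qquad (1-2y_j)^2=1-4\kappa_jw,\qquad c'_j\neq0.
$$

As before, $g$ has no pole above a finite nonzero value of $w$. Above $0$ and $\infty$, a leading term $w^\nu$ of $g$ has $\nu$ rational. It contributes $(\nu+a)w^\nu$ to the left side, with $\nu+a\ne0$. The right side is bounded above $0$ and vanishes above $\infty$, so the same holds for $g$. Hence $g=0$, which contradicts the pole of the right side above $w=1/(4\kappa_j)$. ∎

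### C.2 Proof of Lemma 2

Take $W$ to be the given box, with coordinates $\psi_b$. Suppose that $\sum_tg_t\,d\{F(u_t)\}$ lies in the $M$-span of the differentials of the weights. Then, for some $h_b\in M$,

$$
\sum_tg_t\,\omega(u_t)\equiv\sum_bh_b\,d\psi_b\pmod{MH}.
$$

Contraction with $\partial/\partial\psi_b$ gives $h_b=0$, and Lemma 1 then gives $g_t=0$ for all $t$. The forms $d\{F(u_t)\}$ are thus independent modulo the differentials of the weights. By the first fact in Appendix A, this is the asserted algebraic independence. ∎
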